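# On a Characterization of the Condition Number for All Data Instances in Nonconic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund and Ordóñez characterized the distance to ill-posedness $\rho(d)$ of

$$(GP_d)\qquad z_*(d):=\min\{c^tx \mid Ax-b\in C_Y,\ x\in P\},$$

where $P$ is a closed convex set and $C_Y$ is a closed convex cone, when the instance $d=(A,b,c)$ is primal and dual feasible. They left the remaining instances open. We settle this case in finite dimensions, for every $P$ and $C_Y$. Apart from one explicit family of formats, in which all remaining instances are ill-posed, $\rho(d)$ is the smaller of a quantity depending only on $(A,b)$ and a quantity depending only on $(A,c)$. We give exact min-max formulas for both in arbitrary norms. We also give a residual formula that is exact in Euclidean norms and accurate within a factor of 2 in general, and we show that 2 is best possible. For linear programs with the entrywise maximum norm, approximating $\rho(d)$ on these instances is NP-hard. Finally, for each unbounded $P$ containing the origin, we find the exact worst-case optimal value, dual solution norm, and sensitivity over all normalized primal and dual feasible problems with a given bound on the condition number.

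*Key words:* condition number; convex optimization; distance to ill-posedness; infeasibility; perturbation theory

*MSC subject classification:* Primary: 90C25, 90C31; secondary: 49K40, 90C60

## 1. Introduction.

Renegar [13, 14] measured the conditioning of a conic optimization problem by the smallest change in its data that alters its feasibility status. Freund and Ordóñez [4] carried this theory over to the ground-set model

$$(GP_d)\qquad \begin{aligned} z_*(d):=\min\quad & c^tx\\ \text{s.t.}\quad & Ax-b\in C_Y,\\ & x\in P,\end{aligned}\tag{1}$$

in which the ground-set $P$ need not be a cone. With $u(s):=-\inf_{x\in P}s^tx$, the dual problem is

$$(GD_d)\qquad \max\{b^ty-u(c-A^ty)\mid y\in C_Y^*,\ u(c-A^ty)<\infty\}.\tag{2}$$

Let $\mathcal F_P$ and $\mathcal F_D$ be the sets of instances $d=(A,b,c)$ for which (1) and (2), respectively, are feasible. The instances in $\mathcal F:=\mathcal F_P\cap\mathcal F_D$ are called *consistent*. The distance to ill-posedness and the condition number are

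$$\rho(d):=\begin{cases}\operatorname{dist}(d,\mathcal F^C),& d\in\mathcal F,\\ \operatorname{dist}(d,\mathcal F),& d\notin\mathcal F,\end{cases}\qquad C(d):=\frac{\|d\|}{\rho(d)},\tag{3}$$

with $C(d):=\infty$ if $\rho(d)=0$.

For $d\in\mathcal F$, the quantity $\rho(d)$ is the smaller of the distances $\rho_P(d)$ and $\rho_D(d)$ to primal and to dual infeasibility. Theorems 4.1 and 4.2 of [4] express each of these as the value of a residual minimization problem and of a min-max problem. The characterization of $\rho(d)$ for $d\notin\mathcal F$ is posed as an open question in [4, §7].

The inconsistent case has a difficulty of its own. To destroy consistency it is enough to make one of the two problems infeasible, whereas to restore it one must make both feasible with the same matrix. Indeed, an instance can be arbitrarily close to $\mathcal F_P$ and to $\mathcal F_D$ while being far from $\mathcal F$.

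Our main result, Theorem 3.1, answers the question for every ground-set, every cone $C_Y$, and every pair of norms. It gives an exact min-max formula, together with a residual formula that is exact for Euclidean norms and otherwise accurate within the optimal factor 2. The formulas apply to all formats except those we call *square*, where the answer is $\rho(d)=0$.

The closest earlier results concern conic or linear problems.

- Freund and Vera [5] treat the distance to feasibility of a single infeasible conic system.
- Nunez [11] characterizes the boundary of $\mathcal F$ in the conic case, that is, the instances with $\rho(d)=0$; see also Zhang [17].
- Cánovas et al. [1] study the distance to solvability in linear semi-infinite optimization. For unsolvable problems their formula gives the distance in some cases and a lower bound in others.
- Erokhin [3] studies the simultaneous correction of a dual pair of linear programs in the Frobenius norm, using matrices with a prescribed action on a left and a right vector. Such matrices also appear in our proof. Their least spectral norm was found by Kahan et al. [8].

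A second issue raised in [4, §7] is the absence of bounds on optimal values and optimal solutions of the kind in Renegar [13, Theorem 1.1]. (For such bounds in linear semi-infinite optimization, see Cánovas et al. [2].) For unbounded $P$ containing the origin, we show that a single function of $P$ supplies these bounds. Three of the four bounds we obtain are exactly attained.

In §2, we decompose the closure of $\mathcal F$ into a primal part and a dual part. Section 3 contains the characterization of $\rho(d)$. In §4, we prove that approximating $\rho(d)$ for $d\notin\mathcal F$ is NP-hard in a format where the case $d\in\mathcal F$ is solvable in polynomial time. Section 5 treats optimal solutions and sensitivity, and §6 offers closing remarks.

**Notation and general assumptions.** The set $P\subseteq\mathbb R^n$ is nonempty, closed, and convex, with recession cone $R$. The cone $C_Y\subseteq\mathbb R^m$ is nonempty, closed, and convex. The dual of a cone $K$ is $K^*:=\{s\mid s^tx\ge0\text{ for all }x\in K\}$.

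The variable and constraint spaces carry arbitrary norms, with dual norms $\|\cdot\|_*$. Distances to $R^*$ are measured in the dual norm. Matrices carry the operator norm, and $\|d\|:=\max\{\|A\|,\|b\|,\|c\|_*\}$. The dual of the operator norm is the nuclear norm

$$\|G\|_N:=\max\{\operatorname{tr}(G^tE)\mid \|E\|\le1\}.$$

For a point $x\in\mathbb R^n$, we write $\hat x$ for a vector with $\|\hat x\|_*=1$ and $\hat x^tx=\|x\|$. For a multiplier $y\in\mathbb R^m$, we write $\hat y$ for a vector with $\|\hat y\|=1$ and $y^t\hat y=\|y\|_*$. In residual quotients, $0/0:=0$ and $a/0:=\infty$ for $a>0$. Also, $\inf\varnothing:=\infty$.

By Rockafellar [16, Corollary 14.2.1 and Theorem 6.3],

$$\operatorname{relint}R^*\subseteq\{s\mid u(s)<\infty\}\subseteq R^*.\tag{4}$$

We fix $s^0\in\operatorname{relint}R^*$, and note that $R^*+\tau s^0\subseteq\operatorname{relint}R^*$ for every $\tau>0$.

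## 2. Distance to consistency for $(GP_d)$ and its dual.

### 2.1. The separate distances.

The distances to $\mathcal F_P$ and to $\mathcal F_D$ follow from the classical backward error argument of Rigal and Gaches [15].

**Proposition 2.1.** *For every instance $d$,*

$$\operatorname{dist}(d,\mathcal F_P)=\inf_{x\in P}\frac{\operatorname{dist}(Ax-b,C_Y)}{1+\|x\|},\qquad \operatorname{dist}(d,\mathcal F_D)=\inf_{y\in C_Y^*}\frac{\operatorname{dist}(c-A^ty,R^*)}{1+\|y\|_*}.$$

**Proof.** A perturbation $\Delta d$ moves $Ax-b$ by at most $\|\Delta d\|(1+\|x\|)$. Conversely, to move $Ax-b$ by a given vector $e$, take $\Delta A=e\hat x^t/(1+\|x\|)$ and $\Delta b=-e/(1+\|x\|)$. This proves the first formula. The second follows in the same way from (4), after adding an arbitrarily small positive multiple of $s^0$ to $c$. □

These two numbers do not determine $\rho(d)$. Let $m=n=1$, $P=C_Y=\mathbb R_+$, and $d=(0,1,-1)$. An instance $\bar d$ with $\|\bar d-d\|<1$ is primal feasible exactly when $\bar A>0$, and dual feasible exactly when $\bar A<0$. Both separate distances therefore vanish. Since $0\in\mathcal F$, we have $\rho(d)=1$.

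### 2.2. A decomposition of the consistent instances.

**Definition 2.1.** The format $(P,C_Y)$ is *square* if $R$ and $C_Y$ are both subspaces and $\dim R+\dim C_Y=m$.

Consider the sets

$$\begin{aligned}\mathcal G_P&:=\{d\mid Ax-b\in C_Y,\ -A^ty\in R^*\text{ for some }x\in P,\ y\in C_Y^*\setminus\{0\}\},\\ \mathcal G_D&:=\{d\mid Ax\in C_Y,\ c-A^ty\in R^*\text{ for some }x\in R\setminus\{0\},\ y\in C_Y^*\}.\end{aligned}\tag{5}$$

Membership in $\mathcal G_P$ does not depend on $c$, and membership in $\mathcal G_D$ does not depend on $b$.

**Theorem 2.1.** *If the format is square, then $\mathcal F$ is dense in the space of instances. Otherwise,*

$$\operatorname{cl}\mathcal F=\operatorname{cl}\mathcal G_P\cup\operatorname{cl}\mathcal G_D.$$

**Proof.** Let $d\in\mathcal G_P$, with $x,y$ as in (5) and $\|y\|_*=1$. For $\lambda>0$, put

$$E_\lambda:=\lambda^{-1}\hat y(c-s^0)^t,\qquad d_\lambda:=(A+E_\lambda,\ b+E_\lambda x,\ c).$$

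The point $x$ remains primal feasible for $d_\lambda$. The multiplier $\lambda y$ is dual feasible by (4), because

$$c-(A+E_\lambda)^t(\lambda y)=s^0-\lambda A^ty\in\operatorname{relint}R^*.$$

Letting $\lambda\to\infty$ gives $d\in\operatorname{cl}\mathcal F$.

Next let $d\in\mathcal G_D$, with $x,y$ as in (5) and $\|x\|=1$. Fix $x^0\in P$, and for large $\lambda$ put

$$E_\lambda:=\frac{(b-Ax^0)\hat x^t}{\hat x^tx^0+\lambda},\qquad d_\lambda:=(A+E_\lambda,\ b,\ c+E_\lambda^ty+s^0/\lambda).$$

Then $x^0+\lambda x\in P$ and $(A+E_\lambda)(x^0+\lambda x)-b=\lambda Ax\in C_Y$. The dual slack of $y$ in $d_\lambda$ is $c-A^ty+s^0/\lambda\in\operatorname{relint}R^*$. Hence $d_\lambda\in\mathcal F$, and again $d\in\operatorname{cl}\mathcal F$.

For the reverse inclusion, suppose that some $d\in\mathcal F$ belongs to neither $\mathcal G_P$ nor $\mathcal G_D$. We show that the format is square. By (4) and (5),

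$$\{y\in C_Y^*\mid -A^ty\in R^*\}=\{0\},\qquad \{x\in R\mid Ax\in C_Y\}=\{0\}.\tag{6}$$

The first set is the dual of the convex cone $C_Y-AR$. That cone is therefore dense, and hence equal to $\mathbb R^m$.

Given $r\in R$ and $w\in C_Y$, we can thus write $Ar-w=w'-Ar'$ with $r'\in R$ and $w'\in C_Y$. Then $A(r+r')=w+w'\in C_Y$. The second identity in (6) forces $r+r'=0$, and so $w+w'=0$. It follows that $R$ and $C_Y$ are subspaces. The map $R\to\mathbb R^m/C_Y$ induced by $A$ is onto and, by (6), one-to-one. Hence the format is square.

Finally, suppose that the format is square. The matrices $A$ inducing a bijection $R\to\mathbb R^m/C_Y$ are dense. For such an $A$ and any $b$, the set $x^0+R\subseteq P$ contains a primal feasible point. The transposed map $C_Y^\perp\to\mathbb R^n/R^\perp$ is also bijective. So for any $c$, some $y\in C_Y^\perp=C_Y^*$ satisfies $c-A^ty\in R^\perp=\operatorname{relint}R^*$. Thus $\mathcal F$ is dense. □

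## 3. Characterization of $\rho(d)$ for inconsistent instances.

We first state the results of this section and then prove them. Define the min-max values

$$\bar r_P(d):=\inf_{\substack{x\in P,\ y\in C_Y^*\\ \|y\|_*=1}}\ \ \sup_{\substack{\xi\in R,\ \eta\in C_Y^*\\ \|\eta\|_*+\|y\xi^t-\eta x^t\|_N\le1}}\ \eta^t(b-Ax)+y^tA\xi,\tag{7}$$

$$\bar r_D(d):=\inf_{\substack{x\in R,\ y\in C_Y^*\\ \|x\|=1}}\ \ \sup_{\substack{\xi\in R,\ \eta\in C_Y^*\\ \|\xi\|+\|y\xi^t-\eta x^t\|_N\le1}}\ \xi^t(A^ty-c)-\eta^tAx.\tag{8}$$

Define also the residual values

$$\begin{aligned}\bar j_P(d):=\inf_{x,y,p,s}\quad&\max\left\{\frac{\|Ax-p\|}{\|x\|},\ \|A^ty+s\|_*,\ \operatorname{dist}(p-b,C_Y)\right\}\\ \text{s.t.}\quad& x\in P,\quad y\in C_Y^*,\quad \|y\|_*=1,\quad s\in R^*,\\ &y^tp+s^tx=0,\end{aligned}\tag{9}$$

$$\begin{aligned}\bar j_D(d):=\inf_{x,y,p,s}\quad&\max\left\{\|Ax-p\|,\ \frac{\|A^ty+s\|_*}{\|y\|_*},\ \operatorname{dist}(c+s,R^*)\right\}\\ \text{s.t.}\quad& x\in R,\quad \|x\|=1,\quad y\in C_Y^*,\quad p\in C_Y,\\ &y^tp+s^tx=0,\end{aligned}\tag{10}$$

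and let $\bar j(d):=\min\{\bar j_P(d),\bar j_D(d)\}$.

**Theorem 3.1.** *Suppose that $d\notin\mathcal F$. If the format is square, then $\rho(d)=0$. Otherwise:*

1. *For arbitrary norms, $\rho(d)=\min\{\bar r_P(d),\bar r_D(d)\}$.*
2. *For arbitrary norms, $\bar j(d)\le\rho(d)\le2\bar j(d)$.*
3. *If both norms are Euclidean, then $\rho(d)=\bar j(d)$.*

For consistent instances, rank-one perturbations of $A$ suffice to approach the distance to ill-posedness (see [4, §4], and Lewis [9] for structured conic systems). The next result shows that this fails for inconsistent instances. It also shows that the constant in item 2 cannot be lowered.

**Proposition 3.1.** *Let $m=n=2$, with the $\ell_\infty$ norm on the variable space and the $\ell_1$ norm on the constraint space. For $L>0$, consider the format and instance $d_L$ given by*

$$P=\mathbb R_+\times\{L\},\quad C_Y=\mathbb R^2_+,\quad A=-I,\quad b=(L^2,0),\quad c=(-L,0).$$

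*Then $d_L\notin\mathcal F$, $\bar j(d_L)\le1$, and $\rho(d_L)\to2$ as $L\to\infty$. Moreover, for each fixed $K>0$ and all sufficiently large $L$, every $\Delta d$ with $\|\Delta d\|\le K$ and $d_L+\Delta d\in\mathcal F$ has $\operatorname{rank}\Delta A=2$.*

**Proof of Theorem 3.1.** Theorem 2.1 settles the square case. In every other format it gives

$$\rho(d)=\min\{\operatorname{dist}(d,\mathcal G_P),\operatorname{dist}(d,\mathcal G_D)\}.\tag{11}$$

*Item 1.* The set $\mathcal G_P$ is the union, over $x\in P$ and $y\in C_Y^*$ with $\|y\|_*=1$, of the closed convex cones

$$\mathcal K(x,y):=\{\bar d\mid \bar Ax-\bar b\in C_Y,\ -\bar A^ty\in R^*\}.$$

An instance $\bar d$ lies in $\mathcal K(x,y)$ if and only if

$$\eta^t(\bar b-\bar Ax)+y^t\bar A\xi\le0\quad\text{for all }\xi\in R,\ \eta\in C_Y^*.$$

These linear functionals of $\bar d$ form a convex cone. The coefficient of $\bar A$ is $y\xi^t-\eta x^t$ and the coefficient of $\bar b$ is $\eta$. Hence the norm of the functional is $\|y\xi^t-\eta x^t\|_N+\|\eta\|_*$. By Proposition A.1, the supremum in (7) equals $\operatorname{dist}(d,\mathcal K(x,y))$. Therefore $\bar r_P(d)=\operatorname{dist}(d,\mathcal G_P)$.

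Likewise, for fixed $x$ and $y$, the conditions $\bar Ax\in C_Y$ and $\bar c-\bar A^ty\in R^*$ hold if and only if

$$\xi^t(\bar A^ty-\bar c)-\eta^t\bar Ax\le0\quad\text{for all }\xi\in R,\ \eta\in C_Y^*.$$

This functional has norm $\|y\xi^t-\eta x^t\|_N+\|\xi\|$. Thus $\bar r_D(d)=\operatorname{dist}(d,\mathcal G_D)$, and item 1 follows from (11).

*Items 2 and 3.* Let $\bar d\in\mathcal G_P$, with witnesses $x,y$ scaled so that $\|y\|_*=1$. Put $p:=\bar Ax$ and $s:=-\bar A^ty$. Then $(x,y,p,s)$ is feasible for (9), and each term of the objective is at most $\|\bar d-d\|$. If $\bar d\in\mathcal G_D$, the same definitions with $\|x\|=1$ give a feasible point of (10) satisfying the same bound. Hence $\bar j(d)\le\rho(d)$.

For the upper bounds, let $\nu:=1$ if both norms are Euclidean and $\nu:=2$ otherwise. Let $(x,y,p,s)$ be feasible for (9) or (10), with finite objective value $\varepsilon$. The vectors $r:=p-Ax$ and $q:=-s-A^ty$ satisfy

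$$\|r\|\le\varepsilon\|x\|,\qquad \|q\|_*\le\varepsilon\|y\|_*,\qquad y^tr-q^tx=y^tp+s^tx=0.$$

Lemma A.1 yields $E$ with $\|E\|\le\nu\varepsilon$ such that $\bar A:=A+E$ satisfies $\bar Ax=p$ and $\bar A^ty=-s$.

In the case of (9), let $w$ be a point of $C_Y$ nearest to $p-b$. Then $(\bar A,\,p-w,\,c)\in\mathcal G_P$ and $\|p-w-b\|\le\varepsilon$.

In the case of (10), let $v$ be a point of $R^*$ nearest to $c+s$. Then $(\bar A,\,b,\,v-s)\in\mathcal G_D$ and $\|v-s-c\|_*\le\varepsilon$.

In both cases (11) gives $\rho(d)\le\nu\varepsilon$. Hence $\rho(d)\le\nu\bar j(d)$. □

**Proof of Proposition 3.1.** The format is not square, and the constraint $-x_1\ge L^2$ shows that $d_L\notin\mathcal F$. In (9), take $y=(0,1)$, $s=0$, $p=b$, and $x=(x_1,L)$. The objective tends to 1 as $x_1\to\infty$. Thus $\bar j(d_L)\le1$, and $\rho(d_L)\le2$ by Theorem 3.1.

Fix $K$ and let $L$ be large. Suppose that $d_L+\Delta d\in\mathcal F$ with $\|\Delta d\|\le K$, and write $E:=\Delta A$. Every entry of $\Delta d$ is at most $K$ in absolute value, so a feasible point $(x_1,L)$ satisfies

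$$(E_{11}-1)x_1\ge L^2-KL-K\ge L^2/2,\qquad E_{21}x_1+(E_{22}-1)L\ge-K.\tag{12}$$

The first inequality gives $E_{11}>1$ and $x_1\ge L^2/(2K)$.

By (4), a dual feasible $y\ge0$ satisfies $(E_{11}-1)y_1+E_{21}y_2\le-L+K<0$. Hence $E_{21}<0$. The second inequality in (12) now gives

$$E_{22}\ge1-\frac KL,\qquad |E_{21}|\le\frac{2K^2(L+1)}{L^2}.$$

Consequently $\det E\ge1-K/L-K|E_{21}|>0$ for large $L$.

Finally, choose $v=(1,\pm1)$ with $E_{12}v_2\ge0$. Then

$$\|E\|\ge\|Ev\|_1\ge E_{11}+E_{22}-|E_{21}|\ge2-O(1/L).$$

Taking $K=3$ shows that $\rho(d_L)\to2$. □

## 4. Complexity of approximating $\rho(d)$.

Problems (9) and (10) contain a bilinear constraint that has no counterpart for consistent instances. We now show that the inconsistent case is intrinsically harder.

In this section $P=\mathbb R^n_+$ and $C_Y=\mathbb R^m_+$. The variable space has the $\ell_1$ norm and the constraint space has the $\ell_\infty$ norm, so $\|d\|$ is the largest absolute value of an entry of $d$.

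In this format the normalizations in [4, (17) and (19)] are linear, so $\rho(d)$ can be computed by linear programming when $d\in\mathcal F$. The same holds for the two distances in Proposition 2.1. For example,

$$\operatorname{dist}(d,\mathcal F_P)=\min\{\|(bt-Ax)^+\|_\infty\mid x\ge0,\ t\ge0,\ \|x\|_1+t=1\}.\tag{13}$$

**Theorem 4.1.** *In the format above, consider rational instances $d\notin\mathcal F$ with $\rho(d)>0$.*

1. *It is NP-hard to approximate $\rho(d)$ within any factor polynomial in the input length.*
2. *For each fixed $\gamma\in(1,2)$, it is NP-hard to distinguish $C(d)\le K$ from $C(d)\ge K^\gamma$, where $K>1$ is part of the input.*

**Proof.** We reduce from Set Splitting, which is NP-complete (Garey and Johnson [7, problem SP4]). Given nonempty sets $S_1,\dots,S_M\subseteq\{1,\dots,N\}$, it asks whether there are disjoint sets $I,J\subseteq\{1,\dots,N\}$ that both meet every $S_k$.

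Put $L:=2^{N+M}$, so that $L>2N$. The variables are $x=(x_0,x_1,\dots,x_N,v_1,\dots,v_M)\ge0$. Let $\mathbf 1$ be the vector of ones, let $c:=-\mathbf 1$, and let $Ax\ge b$ consist of

$$-x_j+\frac1N\sum_{k=1}^Mv_k-\sum_{k:\,j\in S_k}v_k\ge0,\qquad j=1,\dots,N,\tag{14}$$

$$L\sum_{j\in S_k}x_j-\mathbf 1^tx\ge L,\qquad k=1,\dots,M.\tag{15}$$

This instance has polynomial length, and $\|d\|=L$.

Suppose that $x\ge0$, $t\ge0$, and $Ax\ge bt$. Summing the rows (14) gives $x_1=\dots=x_N=0$. Any row (15) then gives $x=0$ and $t=0$. By (13), $d\notin\mathcal F$ and $\rho(d)>0$.

*If a splitting exists, then $\rho(d)\le2/L$.* Let $I,J$ be a splitting. Form $\bar A$ by changing the coefficient of $x_0$ from $0$ to $2/L$ in the rows (14) with $j\in I$.

Set $x_0=\theta L/2$, $x_j=\theta$ for $j\in I$, and all other variables to zero. The modified rows (14) hold with equality. The left sides of (15) are at least $\theta(L/2-N)$, so $\bar Ax\ge b$ for large $\theta$.

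Let $y$ equal $1/|J|$ on the rows (14) with $j\in J$, and zero elsewhere. The entry of $\bar A^ty$ is $0$ in column $x_0$ and $-y_j$ in column $x_j$. In column $v_k$ it is $1/N-|S_k\cap J|/|J|\le0$. Hence $(\bar A,b,c)\in\mathcal G_P$, and (11) proves the claim.

*If $\rho(d)<\varepsilon:=1/(9N^3)$, then a splitting exists.* By (11), there is $\bar d\in\mathcal G_P\cup\mathcal G_D$ with $\|\bar d-d\|<\varepsilon$. All entries of $\bar c$ are negative, whereas witnesses for $\bar d\in\mathcal G_D$ would satisfy $\bar c^tx\ge y^t\bar Ax\ge0$ with $x\ge0$ and $x\ne0$. So $\bar d\in\mathcal G_P$.

There are thus $x,y\ge0$ with $\|y\|_1=1$, $\bar Ax\ge\bar b$, and $s:=-\bar A^ty\ge0$. Let $y_1,\dots,y_N$ be the multipliers of (14), and let $\beta$ be the sum of the multipliers of (15). Then

$$0\le s^tx\le-\bar b^ty\le\varepsilon-L\beta.\tag{16}$$

In particular, $2\beta\le L\beta\le\varepsilon$.

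The perturbed rows (15) give $L\sum_{j\in S_k}x_j\ge L-\varepsilon+(1-\varepsilon)\mathbf 1^tx\ge L/2$. Hence

$$I:=\{j\in\{1,\dots,N\}\mid x_j\ge1/(2N)\}$$

meets every $S_k$.

The entry of $A^ty$ in column $v_k$ is at most $\varepsilon$, so

$$\sum_{j\in S_k}y_j\ge\frac{1-\beta}N-\beta-\varepsilon\ge\frac1N-2\varepsilon\ge\frac1{2N}.$$

Hence $J:=\{j\in\{1,\dots,N\}\mid y_j\ge1/(2N^2)\}$ also meets every $S_k$.

For $j\in J$, the entry of $s$ in column $x_j$ is at least $y_j-L\beta-\varepsilon\ge y_j-2\varepsilon\ge1/(4N^2)$. An index in $I\cap J$ would therefore give $s^tx\ge1/(8N^3)>\varepsilon$, contradicting (16). So $I,J$ is a splitting.

We have shown that $C(d)\ge L^2/2$ if a splitting exists, and that $C(d)\le K:=9N^3L$ otherwise. The ratio $L/(18N^3)$ of these bounds eventually exceeds every polynomial in the input length. Also, $L^2/2\ge K^\gamma$ once $N+M$ is large. Both items follow. □

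## 5. Optimal solutions and sensitivity under perturbation.

We now return to consistent instances. Throughout this section $P$ is unbounded and $0\in P$. The latter can be arranged by moving the origin to a point $x^0\in P$. This replaces $b$ by $b-Ax^0$, shifts the optimal value by $c^tx^0$, and changes $C(d)$ by a factor of at most $(1+\|x^0\|)^2$.

For $\kappa,\lambda\ge1$, define

$$P(\kappa,\lambda):=\{x\in P\mid \|r\|\le\kappa(\lambda+\|x-r\|)\text{ for all }r\in R\},$$

$$\Phi(\kappa):=\sup\{\|x\|\mid x\in P(\kappa,1)\}.\tag{17}$$

The function $\Phi$ depends only on $P$ and the norm on $\mathbb R^n$. We measure the sensitivity of the optimal value by

$$\ell(d):=\limsup_{\Delta d\to0}\frac{|z_*(d+\Delta d)-z_*(d)|}{\|\Delta d\|}.$$

Let $\mathcal I(\kappa)$ be the class of consistent problems with ground-set $P$, $\|d\|=1$, and $C(d)\le\kappa$. Within this class, the dimension $m$, the cone $C_Y$, and the norm on $\mathbb R^m$ are arbitrary. Normalizing $\|d\|$ rescales $z_*(d)$, but leaves the optimal solutions, $\ell(d)$, and $C(d)$ unchanged.

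**Theorem 5.1.** *Suppose that $P$ is unbounded, $0\in P$, and $\kappa\ge1$. Then $\kappa\le\Phi(\kappa)<\infty$. Over all problems in $\mathcal I(\kappa)$ and all their primal and dual optimal solutions $x^*$ and $y^*$,*

1. $\max|z_*(d)|=\Phi(\kappa)$,
2. $\max\|y^*\|_*=\kappa\Phi(\kappa)$,
3. $\max\ell(d)=\Phi(\kappa)+\kappa\Phi(\kappa)+\kappa\Phi(\kappa)^2$,
4. $\Phi(\kappa)\le\sup\|x^*\|\le\max\{4\kappa^2,\Phi(2\kappa)\}$.

If $P$ is a cone, the choice $r=x$ shows that $\Phi(\kappa)=\kappa$. The four upper bounds then have orders $\kappa,\kappa^2,\kappa^3,\kappa^2$. The following corollary identifies the ground-sets for which these conic orders persist.

**Corollary 5.1.** *Suppose that $P$ is unbounded and $0\in P$, and let $p\ge1$. Then $\Phi(\kappa)=O(\kappa^p)$ if and only if $\operatorname{dist}(x,R)=O(1+\|x\|^{1-1/p})$ on $P$. In particular:*

- *Each of the quantities in items 1–3 has its conic order if and only if $\operatorname{dist}(\cdot,R)$ is bounded on $P$.*
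- *The bound $\sup\|x^*\|=O(\kappa^2)$ holds if and only if $\operatorname{dist}(x,R)=O(1+\sqrt{\|x\|})$ on $P$.*

For example, for $P=\{x\in\mathbb R^2\mid x_1\ge x_2^2\}$ the conic order survives for $\|x^*\|$ and fails for the other three quantities.

**Proof of Theorem 5.1.** Write $\Phi:=\Phi(\kappa)$.

*Properties of $P(\kappa,\lambda)$.* This set is closed. Suppose that it contains points $x_k$ with $\|x_k\|\to\infty$. Along a subsequence, $x_k/\|x_k\|$ tends to a unit vector $r\in R$. Testing with $\|x_k\|r$ gives $\|x_k\|\le\kappa(\lambda+o(\|x_k\|))$, a contradiction. Hence the set is compact.

Every $x\in R\subseteq P$ with $\|x\|=\kappa$ lies in $P(\kappa,1)$, by the triangle inequality. Thus $\kappa\le\Phi<\infty$.

We also claim that

$$x\in P(\kappa,\kappa)\ \Longrightarrow\ \|x\|\le\kappa\Phi\ \text{ and }\ \|x\|\le\max\{4\kappa^2,\Phi(2\kappa)\}.\tag{18}$$

The first bound holds because $x/\kappa\in P(\kappa,1)$. For the second, suppose that $\|x\|\ge4\kappa^2$ and let $r\in R$. If $\|r\|\le2\kappa^2$, then $\|r\|\le\|x-r\|$. Otherwise, $\|r\|\le\kappa^2+\kappa\|x-r\|$ gives $\|r\|\le2\kappa\|x-r\|$. Hence $x\in P(2\kappa,1)$.

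*Upper bounds.* Take a problem in $\mathcal I(\kappa)$ and write $z:=z_*(d)$. Proposition A.2(c) gives $z\le\kappa$. For $r\in R$, Proposition A.2(b) gives

$$\|r\|/\kappa\le\max\{\operatorname{dist}(Ar,C_Y),c^tr\}\le\|x^*-r\|+\max\{1,z\},$$

because $\operatorname{dist}(Ax^*,C_Y)\le\|b\|\le1$.

If $z\le1$, then $x^*\in P(\kappa,1)$, and so $|z|\le\|x^*\|\le\Phi$. If $z>1$, then $|z|\le\kappa\le\Phi$. In both cases $x^*\in P(\kappa,\kappa)$. Together with (18) and Proposition A.2(d), this proves the upper bounds in items 1, 2, and 4.

Instances near $d$ are consistent and have condition number at most $2\kappa$. By item 4, their primal optimal solutions are uniformly bounded. Proposition A.2(e) then shows that $z_*$ is continuous at $d$. Therefore every limit point of those solutions, as $\Delta d\to0$, is optimal for $d$. Applying Proposition A.2(e) again gives

$$\ell(d)\le X+Y+XY,$$

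where $X$ is the largest norm of a primal optimal solution for $d$ and $Y:=\kappa\max\{1,-z\}$.

If $z\le1$, then $X\le\Phi$ and $Y\le\kappa\Phi$. If $z>1$, then $X\le\kappa\Phi$ by (18), and $Y=\kappa\le\Phi$. Either case gives the upper bound in item 3.

*An extremal problem.* Choose $a\in P(\kappa,1)$ with $\|a\|=\Phi$, and define

$$g(v):=\inf_{\theta\ge0}\{\|v-\theta a\|+\theta\}.$$

The function $g$ is sublinear, with $0\le g(v)\le\|v\|$ and $g(a)\le1$. Moreover,

$$g(r)\ge\|r\|/\kappa\quad\text{for all }r\in R.\tag{19}$$

For $\theta>0$, the required inequality follows by testing $a\in P(\kappa,1)$ with $r/\theta$. For $\theta=0$, it follows from $\kappa\ge1$.

Take the constraint space $\mathbb R^n\times\mathbb R\times\mathbb R$ with the norm $\|(v,t,t')\|:=\max\{\|v\|+|t|,|t'|\}$, and set

$$C_Y:=\{(v,t,t')\mid g(v)\le t,\ t'\ge0\},$$

$$Ax:=\left(x,\,0,\,-\frac{\hat a^tx}{\kappa\Phi}\right),\qquad b:=\left(0,-1,-\frac1\kappa\right),\qquad c:=-\hat a.$$

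Then $\|d\|=1$, and the constraints read $g(x)\le1$ and $\hat a^tx\le\Phi$. So $a$ is optimal and $z_*(d)=-\Phi$. The multiplier $y^*:=(0,0,\kappa\Phi)\in C_Y^*$ satisfies $c-A^ty^*=0$ and $b^ty^*=-\Phi$. It is therefore dual optimal, and its norm is $\kappa\Phi$.

The ball of radius $1/\kappa$ about $-b$ lies in $C_Y$. Hence $x=0$ remains feasible under every perturbation of that size, and $\rho_P(d)\ge1/\kappa$. For $r\in R$,

$$\operatorname{dist}(Ar,C_Y)\ge\inf_v\{\|r-v\|+g(v)\}\ge g(r).$$

By (19) and Proposition A.2(b), $\rho_D(d)\ge1/\kappa$. The problem thus belongs to $\mathcal I(\kappa)$, which proves the lower bounds in items 1, 2, and 4.

Finally, for $0<\varepsilon<1/\kappa$, let $\Delta Ax:=(0,0,-\varepsilon\hat a^tx)$, $\Delta b:=(0,0,\varepsilon)$, and $\Delta c:=\varepsilon\hat a$. Then $\|\Delta d\|=\varepsilon$, and the last constraint gives

$$z_*(d+\Delta d)\ge-\Phi\,\frac{(1-\varepsilon)(1-\kappa\varepsilon)}{1+\kappa\Phi\varepsilon}=-\Phi+\varepsilon(\Phi+\kappa\Phi+\kappa\Phi^2)+O(\varepsilon^2).$$

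This proves the lower bound in item 3. □

**Proof of Corollary 5.1.** Write $e(x):=\operatorname{dist}(x,R)$. Testing $x\in P(\kappa,1)$ with a nearest point of $R$ gives $\|x\|\le(\kappa+1)(1+e(x))$. If $e(x)\le K(1+\|x\|^{1-1/p})$ and $\|x\|\ge1$, it follows that $\|x\|^{1/p}\le(\kappa+1)(1+2K)$. Hence $\Phi(\kappa)=O(\kappa^p)$.

Conversely, suppose that $\Phi(\kappa)\le(K\kappa)^p$ for all $\kappa\ge1$. Given $x\in P$, put $\kappa:=1+\|x\|/(1+e(x))$. For $r\in R$,

$$\|r\|\le(\kappa-1)(1+e(x))+\|x-r\|\le\kappa(1+\|x-r\|).$$

So $x\in P(\kappa,1)$, and $\|x\|^{1/p}\le K\big(1+\|x\|/(1+e(x))\big)$. When $\|x\|^{1/p}\ge2K$, this gives $1+e(x)\le2K\|x\|^{1-1/p}$. For the remaining $x$, the quantity $e(x)\le\|x\|$ is bounded.

The last two assertions follow from Theorem 5.1 and the cases $p=1$ and $p=2$. □

## 6. Concluding remarks.

Theorem 3.1 and [4, Theorems 4.1 and 4.2] together characterize $\rho(d)$ for every data instance of the ground-set model. The new formulas are nonconvex. By Theorem 4.1, no polynomial-time method can evaluate them in general, even within a polynomial factor, unless P = NP. Since Theorem 2.1 is an identity between sets, the decomposition (11) remains valid for any other norm on the data.

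Theorem 5.1 gives the exact worst case for the optimal value, the dual solutions, and the sensitivity. For primal solutions it gives only the two-sided estimate in item 4. The exact worst case for that quantity is not determined here.

## Appendix.

We collect the published results used above, followed by an interpolation lemma. The first statement is minimum norm duality (Luenberger [10, §5.13]) combined with the bipolar theorem.

**Proposition A.1.** *Let $\mathcal N\ni0$ be a convex cone of linear functionals on a finite-dimensional normed space, and let $\mathcal K:=\{v\mid f(v)\le0\text{ for all }f\in\mathcal N\}$. Then*

$$\operatorname{dist}(v,\mathcal K)=\sup\{f(v)\mid f\in\mathcal N,\ \|f\|_*\le1\}.$$

**Proposition A.2** (Freund and Ordóñez [4, Corollary 3.1, Theorem 4.2, Propositions 5.2 and 5.3, and Theorem 6.3]). *Suppose that $P$ is unbounded, $0\in P$, and $d\in\mathcal F$. Except in (b), suppose also that $\rho(d)>0$.*

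*(a) Problems (1) and (2) attain a common optimal value.*

*(b) $\rho_D(d)=\min\{\max\{\operatorname{dist}(Ar,C_Y),c^tr\}\mid r\in R,\ \|r\|=1\}$.*

*(c) Some primal feasible $x$ satisfies $\|x\|\le\|b\|/\rho(d)$.*

*(d) Every dual optimal $y^*$ satisfies $\|y^*\|_*\le\max\{\|c\|_*,-z_*(d)\}/\rho(d)$.*

*(e) If $\|\Delta d\|<\rho(d)$, and $x^*$ and $x'$ are optimal for $d$ and $d+\Delta d$, then*

$$|z_*(d+\Delta d)-z_*(d)|\le\|\Delta d\|(X+Y+XY),$$

*where*

$$X:=\max\{\|x^*\|,\|x'\|\},\qquad Y:=\frac{\max\{\|c\|_*+\|\Delta d\|,-z_*(d)\}}{\rho(d)-\|\Delta d\|}.$$

The Euclidean part of the following lemma is due to Kahan et al. [8]. We include its short proof.

**Lemma A.1.** *Let $x,q\in\mathbb R^n$, $y,r\in\mathbb R^m$, and $\varepsilon\ge0$ satisfy $y^tr=q^tx$, $\|r\|\le\varepsilon\|x\|$, and $\|q\|_*\le\varepsilon\|y\|_*$. Then there is a matrix $E$ with $Ex=r$, $E^ty=q$, and $\|E\|\le2\varepsilon$. If both norms are Euclidean, $E$ can be chosen with $\|E\|\le\varepsilon$.*

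**Proof.** If $\varepsilon=0$, or if $x$ and $y$ both vanish, take $E=0$. If only $x$ vanishes, take $E=\hat yq^t/\|y\|_*$. If only $y$ vanishes, take $E=r\hat x^t/\|x\|$.

Otherwise, rescale so that $\|x\|=\|y\|_*=\varepsilon=1$. Let $\gamma:=y^tr=q^tx\in[-1,1]$, and define

$$E:=\frac{r(\hat x+\gamma q)^t+\hat y(q-\gamma\hat x)^t}{1+\gamma^2}.$$

Direct multiplication gives $Ex=r$ and $E^ty=q$. For $\|v\|\le1$, the numbers $\alpha:=\hat x^tv$ and $\beta:=q^tv$ lie in $[-1,1]$, and

$$\begin{aligned}(1+\gamma^2)\|Ev\|&\le|\alpha+\gamma\beta|+|\beta-\gamma\alpha|\\ &=\max\{|(1-\gamma)\alpha+(1+\gamma)\beta|,\ |(1+\gamma)\alpha-(1-\gamma)\beta|\}\le2.\end{aligned}$$

In the Euclidean case, put $\sigma:=\sqrt{1-\gamma^2}$. If $\sigma=0$, then $r=\gamma y$ and $q=\gamma x$, and we take $E=\gamma yx^t$. Otherwise, let $r':=(r-\gamma y)/\sigma$ and $q':=(q-\gamma x)/\sigma$. These vectors have length at most 1 and are orthogonal to $y$ and $x$, respectively. Set

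$$E:=\begin{bmatrix}y&r'\end{bmatrix}\begin{bmatrix}\gamma&\sigma\\ \sigma&-\gamma\end{bmatrix}\begin{bmatrix}x&q'\end{bmatrix}^t.$$

Each factor has spectral norm at most 1. Also, $Ex=\gamma y+\sigma r'=r$ and $E^ty=\gamma x+\sigma q'=q$. □
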